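# Particles as Optimal Samplers: From Memorization to Minimax Rates in Estimation-Free Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimation-free sampling (EFS) generates data without fitting a score, a density or a network. It spreads the training points out by gradient descent on an attractive–repulsive energy, draws a uniform point, and carries that point back through the inverse steps. Its known guarantee concerns infinitely many particles, which leaves open whether it generalizes from a finite sample.

We show that the answer depends on how the repulsion is softened at short range. With periodic boundary conditions and suitably softened Coulomb repulsion, polylogarithmically many gradient steps make EFS minimax optimal for densities bounded away from zero. For every smoothness $\alpha>0$ and dimension $d\ge3$, one tuning attains the rate $n^{-\alpha/(2\alpha+d)}$ in total variation and $n^{-(\alpha+1)/(2\alpha+d)}$ in Wasserstein distance, with no logarithmic factors.

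Without softening, the continuous-time sampler memorizes: after time $T$, it returns a training point with probability exactly $1-e^{-T}$. We prove both memorization and generalization in Euclidean space as well, where our convergence rate is only logarithmic.

## 1 Introduction

Most generative models first learn a function, such as a score or a velocity field, and then use it to move noise toward the data. Their statistical theory follows the same order: it bounds the error of the learned function and propagates that error through the sampler [3–6].

Daneshmand and Soleymani [1] asked whether the learning stage can be dropped. Their method, *estimation-free sampling*, treats the data as interacting particles:

$$
\underbrace{X_1,\dots,X_n}_{\text{data}}\ \xrightarrow{\ \text{gradient descent}\ }\ \text{nearly uniform cloud},
\qquad
\text{uniform point}\ \xrightarrow{\ \text{inverse steps}\ }\ \text{new sample}.
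$$

They show that the backward dynamics recover the data distribution as $n\to\infty$, and they study finite $n$ only through experiments.

A limit theorem of this kind gives no rate. It also cannot distinguish generation from memorization, because a method that returns a random training point converges weakly to the data distribution too. The difficulty at finite $n$ is that the same points define the transport map and are moved by it. Moreover, the dynamics must run for a time that grows with $n$, and ordinary stability bounds deteriorate over such times. We address the following question:

> *Does estimation-free sampling generalize from finitely many samples, and at what rate?*

### Contributions

*Minimax rates.* On the torus, EFS attains the optimal rates in total variation and Wasserstein distance simultaneously, for every degree of smoothness (Theorem 1). The result covers the discrete algorithm, with polylogarithmically many steps. The interaction kernel is positive and has a fixed shape, yet its bias does not saturate.

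*Exact memorization.* For the unsoftened force studied in the theory of [1], we compute the law of the output on the torus. It is a mixture of the empirical distribution and uniform noise. A corresponding bound holds in Euclidean space (Theorem 2).

*Generalization in Euclidean space.* With softening, the original Euclidean dynamics satisfy a finite-sample total-variation bound for every compactly supported Hölder density (Theorem 3).

**Connections to prior work.** The closest result is the asymptotic theorem of [1]. The rates in Theorem 1 are known to be attainable by wavelet and higher-order kernel estimators [8, 9]; what is new is that particle gradient descent attains them. The mechanism is related to the one-dimensional transformation estimator of Ruppert and Cline [10]. Our proof also uses the explicit Jacobian of the mean-field Coulomb flow [12]. Appendix A discusses these connections further.

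## 2 Preliminaries

### 2.1 Interaction potential

Throughout, $d\ge2$. EFS with the Coulomb exponent uses the potential

$$
\frac{|x|^2}{2}+\frac{1}{(d-2)(|x|^2+h^2)^{(d-2)/2}},
$$

where the second term is $-\frac12\log(|x|^2+h^2)$ if $d=2$. We call $h$ the *softening length*; $h^2$ is the parameter $\epsilon$ of [1].

Let $\omega_d$ be the volume of the unit ball. After a change of the units of length and time, the potential $W_h$ satisfies

$$
\nabla W_h(x)=\frac xd-E_h(x),\qquad E_h(x)=\frac{x}{d\,\omega_d(|x|^2+h^2)^{d/2}},
$$

and therefore

$$
\Delta W_h=1-k_h,\qquad k_h(x)=\frac{h^2}{\omega_d(|x|^2+h^2)^{d/2+1}}. \tag{1}
$$

The kernel $k_h$ is a probability density. We write $Mf=k_h*f$ and set $k_0=\delta_0$.

On the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, we define $W_h$ as the periodic solution of (1), with $k_h$ periodized. The *reference law* $\varrho$ is the uniform law on $\mathbb T^d$. In $\mathbb R^d$, it is the uniform law on the ball of unit volume centered at the sample mean.

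### 2.2 Estimation-free sampler

Let $\mu_0=\frac1n\sum_i\delta_{X_i}$. The forward phase takes $K$ gradient steps of size $\gamma$:

$$
v_j=-\nabla W_h*\mu_j,\qquad G_j=\mathrm{id}+\gamma v_j,\qquad \mu_{j+1}=(G_j)_\#\mu_j. \tag{2}
$$

Thus particle $i$ moves by $-\frac\gamma n\sum_l\nabla W_h(x_i-x_l)$.

The backward phase draws $y_K\sim\varrho$, solves $G_j(y_j)=y_{j+1}$ for $j=K-1,\dots,0$, and returns $y_0$. The new point does not act on the particles. When $\gamma v_j$ is a contraction, each equation is solved by iterating $y\mapsto y_{j+1}-\gamma v_j(y)$.

We denote by $\hat p$ the law of the output given the data. If $\Phi_j=G_{j-1}\circ\cdots\circ G_0$, then on the torus

$$
\hat p=\det\nabla\Phi_K.
$$

The algorithm never computes this determinant.

The *continuous-time sampler* replaces (2) by the flow $\Phi_t$ of $v_t=-\nabla W_h*\mu_t$, where $\mu_t=(\Phi_t)_\#\mu_0$, up to a time $T$.

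### 2.3 Data model

Write $[f]_\beta$ for the $\beta$-Hölder seminorm. For $N=1,2,4,\dots$, let $\Pi_N$ be the usual smooth Littlewood–Paley projection onto frequencies $N/2\le|\xi|\le2N$, and set

$$
\|f\|_{(\alpha)}=\sup_N N^\alpha\|\Pi_Nf\|_2.
$$

Fix $\alpha>0$, $0<\beta\le\min(\alpha,1)$ and $R>1$. The class $\mathcal P$ consists of the probability densities on $\mathbb T^d$ with

$$
1/R\le p\le R,\qquad [p]_\beta\le R,\qquad \|p\|_{(\alpha)}\le R.
$$

For $R$ large enough, it contains any given $\alpha$-Hölder ball of densities with a common positive lower bound. The data $X_1,\dots,X_n$ are independent draws from $p$.

## 3 Minimax Sampling with Particle Gradient Descent

**Theorem 1 (Minimax optimality of EFS).** *Run EFS on $\mathbb T^d$ with*

$$
b=n^{-1/(2\alpha+d)},\qquad h=\tfrac12 b\log\log n,\qquad 0<\gamma\le(\log n)^{-3d-4},\qquad K=\lceil6\gamma^{-1}\log n\rceil.
$$

*There are positive constants $c,C,n_0$, depending only on $d,\alpha,\beta,R$, such that the following holds for $n\ge n_0$.*

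*For every $p\in\mathcal P$, there is an event $\mathcal E$ of probability at least $1-e^{-n^c}$ on which each $\gamma v_j$ is $\frac12$-Lipschitz and $\|p/\hat p-1\|_\infty\le1/\log n$. Moreover,*

$$
\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat p-p\|_2^2\big]\le Cn^{-\frac{2\alpha}{2\alpha+d}},
\qquad
\mathbb E\big[\mathbf 1_{\mathcal E}\mathcal W_2^2(\hat p,p)\big]\le
\begin{cases}Cn^{-\frac{2(\alpha+1)}{2\alpha+d}},&d\ge3,\\ Cn^{-1}\log n,&d=2.\end{cases}
$$

*Conversely, the output law $\tilde p$ of any method satisfies*

$$
\sup_{p\in\mathcal P}\mathbb E\,\mathrm{TV}(\tilde p,p)\ge cn^{-\frac{\alpha}{2\alpha+d}},
\qquad
\sup_{p\in\mathcal P}\mathbb E\,\mathcal W_2(\tilde p,p)\ge cn^{-\frac{\alpha+1}{2\alpha+d}}.
$$

Total variation and Wasserstein distance are bounded on the torus, so the output outside $\mathcal E$ does not affect these rates. On $\mathcal E$, the squared $L^2$ bound also controls the Kullback–Leibler and $\chi^2$ divergences in both directions.

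The theorem rules out memorization. On $\mathcal E$, the output lies within distance $sn^{-1/d}$ of the training set with probability $O(s^d)$, as an independent draw from $p$ would.

The source of the fast rates is easiest to see in continuous time. By (1), the Jacobian $J_t=\det\nabla\Phi_t$ obeys

$$
\partial_tJ_t(x)=J_t(x)\int k_h\big(\Phi_t(x)-\Phi_t(y)\big)\,\big(\mu_0(dy)-J_t(y)\,dy\big).
$$

The particles repeatedly smooth the *residual* between the data and the current output law. Later steps therefore remove the bias left by earlier ones. Appendix B makes this precise by showing that the total deformation stays bounded as the running time grows.

**Remark 1 (Relation to closed-form diffusion).** Closed-form diffusion [7] also needs no training. With the exact empirical score and early stopping, it samples from a rescaled Gaussian kernel density estimate. A single convolution with a positive kernel cannot exploit more than two derivatives [9]. Theorem 1 has no such ceiling, although $k_h$ is positive as well.

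## 4 The Role of Softening

### 4.1 Memorization with the singular force

The asymptotic theory in [1] uses continuous time and $h=0$, with self-interaction omitted. A backward trajectory can then reach a particle in finite time. The field prevents it from leaving, so we continue it along that particle's path.

**Theorem 2 (Exact memorization).** *Let $X_1,\dots,X_n$ be any distinct points, and run the continuous-time sampler with $h=0$ for time $T$. On $\mathbb T^d$,*

$$
\hat p=(1-e^{-T})\,\mu_0+e^{-T}\varrho.
$$

*In $\mathbb R^d$, every Borel set $A$ satisfies $\hat p(A\setminus\{X_1,\dots,X_n\})\le e^{-T}|A|$.*

On the torus, an output that is not a copy is independent of the data. This is compatible with weak convergence as $n,T\to\infty$, and it shows why a stronger metric is needed.

### 4.2 Generalization in Euclidean space

**Theorem 3 (Finite-sample guarantee in $\mathbb R^d$).** *Let $p$ be a density on $\mathbb R^d$ supported in $\{|x|\le R\}$, with $p\le R$ and $[p]_\beta\le R$ for some $\beta\in(0,1]$. There are positive constants $c,C,n_0$, depending only on $d,\beta,R$, with the following property. If $n\ge n_0$, $h=n^{-1/(2\beta+d)}$ and $T\le c\log\log n$, then with probability at least $1-e^{-n^c}$ the continuous-time sampler satisfies*

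$$
\mathrm{TV}(\hat p,p)\le Ce^{-T/(2d)}.
$$

The largest allowed $T$ gives an error of order $(\log n)^{-c/(2d)}$. No lower bound on the density is needed. Theorems 2 and 3 are proved in Appendices C and D.

## 5 Discussion and Limitations

**Boundary conditions.** The sharp rates are proved on the torus. For $\alpha\le1$, they extend to nonperiodic Hölder densities bounded below on $[0,\frac12]^d$: give the coordinates of each sample independent random signs, run periodic EFS, and fold the output back. In $\mathbb R^d$, the flow keeps compressing the empty region around the data, and our bound on its deformation is doubly exponential in time. We do not know whether Euclidean EFS attains polynomial rates.

**Scope of the guarantee.** We treat only the Coulomb exponent, and the choice of $h$ uses $\alpha$. For $d=2$, our upper and lower bounds on $\mathcal W_2$ differ by a factor $\sqrt{\log n}$. The lower bounds also show that avoiding an explicit estimator does not avoid the curse of dimensionality.

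# Technical appendices

## A Related Work

**Statistical theory of generative models.** Diffusion and flow models attain optimal or nearly optimal rates when their score or velocity is suitably estimated [3–6]. Moving a sample toward a reference law and reading a density from the Jacobian goes back at least to [10, 17]. Ruppert and Cline [10] show that iterating such transformations reduces bias in one dimension. Repeated smoothing of residuals has the same effect in boosting [11].

**Interacting particles.** The mean-field limit of Coulomb flows is established in [13], and their convergence to equilibrium is studied in [12, 14]. Recent finite-particle results for related flows [20, 21] concern the empirical law of the particles. EFS requires control of a different object, the inverse of the random flow that they generate.

**Tools.** Adibi et al. [2] write the softened force as a Laplace mixture of Gaussians in order to implement it with attention. We use the same classical identity to obtain the Fourier transform of $k_h$. The logarithmic potential estimate and the frequency-localized energy method come from fluid mechanics [15, 16]. The flux argument in Appendix C is the one behind gravitational allocation and Poisson flow models [18, 19]. The second-moment argument in Appendix D follows the mean-field approach of [12].

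**Positioning.** Our contribution is to control the data-dependent flow for times of order $\log n$, and to separate its error into bias and variance without losing a factor of that time.

## B Proof of Theorem 1

### B.1 The error recursion

Put $L=\log n$, $t_j=j\gamma$ and $T=t_K\le7L$. We take $n$ large, so that $b\le h\le1$. The symbol $\lesssim$ hides constants depending on $d,\alpha,\beta,R$, and $c>0$ may decrease from line to line.

Maps of the torus are identified with their lifts to $\mathbb R^d$. Frequencies lie in $2\pi\mathbb Z^d$. For $f$ of mean zero and $\kappa\in\{0,1\}$, set

$$
\|f\|_{H^{-\kappa}}^2=\sum_{\xi\ne0}|\xi|^{-2\kappa}|\hat f(\xi)|^2.
$$

Functions are pushed forward as densities, so $(G_\#f)\circ G=f/\det\nabla G$. Define

$$
P_j=(G_j)_\#,\qquad S=1-\gamma M,\qquad f_j=(\Phi_j)_\#p-1,\qquad \zeta_j=(\Phi_j)_\#(\mu_0-p).
$$

By (1),

$$
v_j=\nabla\Delta^{-1}g_j,\qquad g_j=\operatorname{div}v_j=M(f_j+\zeta_j).
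$$

Let $Q_j=\det\nabla G_j-1-\gamma g_j$. This is a sum of monomials of degree at least two in the entries of $\gamma\nabla v_j$. As long as the steps are diffeomorphisms, we have $P_j(\det\nabla G_j)=1$, and hence

$$
f_{j+1}=P_j(Sf_j-\gamma M\zeta_j-Q_j).
$$

We split $f_j=u_j+w_j$ into a bias term and a noise term:

$$
\begin{aligned}
u_{j+1}&=P_j(Su_j-Q_j),& u_0&=p-1,\\
w_{j+1}&=P_j(Sw_j-\gamma M\zeta_j),& w_0&=0.
\end{aligned} \tag{3}
$$

Both have mean zero. The final error is $p-\hat p=(\Phi_K^{-1})_\#f_K$.

### B.2 Kernel estimates

Direct calculation gives, for $\Lambda\ge1$,

$$
|\nabla^ik_h(z)|\le C_i(h+|z|)^{-i}k_h(z),\qquad k_h(z')\le\Lambda^{d+2}k_h(z)\ \text{ if }|z'|\ge|z|/\Lambda. \tag{4}
$$

The Laplace identity reads $k_1(x)=\int_0^\infty e^{-s}(s/\pi)^{d/2}e^{-s|x|^2}\,ds$. So $M$ has Fourier multiplier $m(h\xi)$, where

$$
m(\xi)=\int_0^\infty e^{-s-|\xi|^2/(4s)}\,ds,\qquad e^{-|\xi|}\le m(\xi)\le\min\{1,2e^{-|\xi|/\sqrt2}\}. \tag{5}
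$$

For the lower bound, restrict the integral to $s\ge|\xi|/2$. For the upper bound, use $s/2+|\xi|^2/(4s)\ge|\xi|/\sqrt2$. The formula also shows that $m$ is smooth away from zero, with exponentially decaying derivatives.

We use the standard potential estimate [15, Chapter 4]. For $0<\rho\le1$ and $0<\theta\le1$,

$$
\|\nabla^2\Delta^{-1}g\|_\infty\le C_{d,\theta}\big(\|g\|_\infty\log(e/\rho)+\rho^\theta[g]_\theta\big). \tag{6}
$$

Here $\Delta^{-1}$ ignores the mean. The estimate follows by splitting the singular integral at radius $\rho$ and using the vanishing spherical means of its kernel. In $\mathbb R^d$, it holds with the additional term $C_d\|g\|_1$.

**Lemma 1.** $\|S^j\|_{L^\infty\to L^\infty}\lesssim(1+t_j)^d$.

*Proof.* Measure a multiplier on $\mathbb R^d$ by the total variation of its inverse Fourier transform. This norm is submultiplicative and invariant under dilations, so we may take $h=1$.

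Since $k_1$ has a finite first moment, a smooth cutoff $\tilde\chi$ at a small frequency radius $\rho$ satisfies $\|(1-m)\tilde\chi\|\lesssim\rho$. Fix $\rho$ so that this norm is at most one. Let $\chi$ be a smooth cutoff that equals one near zero and is supported where $\tilde\chi=1$. Then

$$
(1-\gamma m)^j\chi=\big(1-\gamma+\gamma(1-m)\tilde\chi\big)^j\chi
$$

has norm at most $\|\chi\|$.

What remains is $1-\chi$, whose norm is bounded, and $((1-\gamma m)^j-1)(1-\chi)$. The last function has $H^d(\mathbb R^d)$ norm $\lesssim(1+t_j)^d$. By Cauchy–Schwarz, this bounds the $L^1$ norm of its inverse transform. ∎

We measure the sampling noise in the weak norms

$$
\|\zeta\|_{*,\kappa}=\sup\Big\{\langle\zeta,\varphi\rangle:\sum_{i=0}^db^i\|\nabla^{i+\kappa}\varphi\|_2\le1\Big\}.
$$

For $\zeta$ of total mass zero, Plancherel's identity gives

$$
\|\zeta\|_{*,\kappa}^2\asymp\sum_{\xi\ne0}\frac{|\hat\zeta(\xi)|^2}{|\xi|^{2\kappa}(1+b^2|\xi|^2)^d}. \tag{7}
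$$

**Lemma 2.** *Let $G=\mathrm{id}+\gamma v$, with $v$ smooth, $\|\nabla v\|_\infty\le\varepsilon$ and $\gamma\varepsilon\le\frac12$.*

*(i) The operators $G_\#$ and $G_\#^{-1}$ have norm at most $1+C\gamma\varepsilon$ on $L^\infty$, $L^2$ and $H^{-1}$. Also, $\|[M,G_\#]\|_{L^\infty\to L^\infty}\lesssim\gamma\varepsilon$.*

*(ii) Suppose in addition that $h^{i-1}\|\nabla^iv\|_\infty\le\varepsilon$ for $2\le i\le d+1$. Then*

$$
\|G_\#\zeta\|_{*,\kappa}\le(1+C\gamma\varepsilon)\|\zeta\|_{*,\kappa},\qquad \|[M,G_\#]\zeta\|_{H^{-\kappa}}\lesssim\gamma\varepsilon\|\zeta\|_{*,\kappa}.
$$

*Proof.* The adjoint of $G_\#$ is $\varphi\mapsto\varphi\circ G$. The bounds on $G_\#^{\pm1}$ follow from a change of variables and the chain rule. In (ii), we use $b^{i-1}\|\nabla^iG\|_\infty\le\gamma\varepsilon$ for $i\ge2$.

Next, $[M,G_\#]=G_\#\Gamma$, where $\Gamma$ has kernel

$$
\Gamma(x,y)=\det\nabla G(x)\,k_h(Gx-Gy)-k_h(x-y).
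$$

This kernel vanishes at $\gamma=0$. Differentiate it in $\gamma$, and use (4) together with $|v(x)-v(y)|\le\varepsilon|x-y|$. This gives $|\Gamma(x,y)|\lesssim\gamma\varepsilon k_h(x-y)$, which proves (i). Under the hypothesis of (ii), the same calculation gives

$$
h^i|\nabla_y^i\Gamma(x,y)|\lesssim\gamma\varepsilon k_h(x-y),\qquad 0\le i\le d.
$$

The adjoint is $\Gamma^*\varphi=(M(\varphi\circ G^{-1}))\circ G-M\varphi$. Its gradient is obtained by integrating $\nabla\varphi(x)$ against

$$
\det\nabla G(x)\,k_h(Gx-Gy)\,\nabla G(y)^\top\nabla G(x)^{-\top}-k_h(x-y)I.
$$

This kernel satisfies the same bounds as $\Gamma$. Young's inequality therefore gives $h^i\|\nabla^{i+\kappa}\Gamma^*\varphi\|_2\lesssim\gamma\varepsilon\|\nabla^\kappa\varphi\|_2$ for $i\le d$. Since $b\le h$, duality proves (ii). ∎

The next lemma holds for all bi-Lipschitz maps at once, so it applies to the data-dependent flow.

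**Lemma 3.** *There is an event $\mathcal E$ of probability at least $1-e^{-n^c}$ on which every $\Lambda$-bi-Lipschitz diffeomorphism $\Phi$ satisfies*

$$
h^i\|\nabla^iM\Phi_\#\zeta_0\|_\infty\le C_i\Lambda^{d+3}n^{-c},\qquad i\ge0.
$$

*Proof.* Partition space into cubes $D$ of side $\ell=\lceil n^{1/(\alpha+d)}\rceil^{-1}$. Then $\ell/h\le n^{-c}$ and $n\ell^d\gtrsim n^{\alpha/(\alpha+d)}$.

Let $\mathcal E$ be the event that $|\zeta_0(D)|\le n^{-c}\ell^d$ for every $D$. For small $c$, Bernstein's inequality and a union bound give the stated probability. On $\mathcal E$, we also have $|\zeta_0|(D)\lesssim\ell^d$.

Fix $x$, and put $\varphi(y)=h^i\nabla^ik_h(x-\Phi(y))$. By (4),

$$
|\varphi(y)|+h|\nabla\varphi(y)|\le C_i\Lambda^{d+3}k_h(y-\Phi^{-1}x).
$$

On each cube, compare $\varphi$ with its value at the center. Since $\sum_D\ell^d\sup_Dk_h(\cdot-\Phi^{-1}x)\lesssim1$, we obtain $|\langle\zeta_0,\varphi\rangle|\le C_i\Lambda^{d+3}(n^{-c}+\ell/h)$. ∎

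### B.3 Uniform control of the flow

From now on we work on $\mathcal E$.

**Lemma 4.** *There is a constant $A$ such that, with $\varepsilon_j=Ae^{-t_j}+L^{-2d-2}$, every $j\le K$ satisfies*

$$
\max_{1\le i\le d+1}h^{i-1}\|\nabla^iv_j\|_\infty\le\varepsilon_j,\qquad \|u_j\|_\infty+\|w_j\|_\infty\lesssim\varepsilon_j.
$$

*Proof.* We argue by induction, assuming $\|\nabla v_i\|_\infty\le\varepsilon_i$ for $i<j$. Implicit constants in this proof may depend on $A$, which we choose at the end. Note that

$$
\gamma\sum_{i<K}\varepsilon_i(1+t_i)^{2d+1}\lesssim1. \tag{8}
$$

The first $j$ steps are diffeomorphisms. The bi-Lipschitz constant of $\Phi_j$ is at most

$$
\Lambda_j=\exp\Big(2\gamma\sum_{i<j}\|\nabla v_i\|_\infty\Big)\lesssim1.
$$

**The propagator.** For $i\le j$, define

$$
U_{j,i}=P_{j-1}S\cdots P_iS,\qquad \tilde U_{j,i}=S^{j-i}P_{j-1}\cdots P_i.
$$

Telescoping gives

$$
\tilde U_{j,i}-U_{j,i}=\sum_{l=i}^{j-1}U_{j,l+1}\,[S^{l+1-i},P_l]\,P_{l-1}\cdots P_i, \tag{9}
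$$

and

$$
[S^q,P_l]=-\gamma\sum_{s=0}^{q-1}S^s[M,P_l]S^{q-1-s}. \tag{10}
$$

By Lemmas 1 and 2(i), the operator norms on $L^\infty$ satisfy

$$
\|U_{j,i}\|\lesssim(1+t_j)^d+\gamma\sum_{l=i}^{j-1}\varepsilon_l(1+t_l)^{2d+1}\|U_{j,l+1}\|.
$$

Grönwall's inequality, applied backward in $i$, and (8) yield

$$
\|U_{j,i}\|_{L^\infty\to L^\infty}\lesssim(1+t_j)^d. \tag{11}
$$

Combining (3), (11) and Lemma 3 gives $\|w_j\|_\infty\lesssim n^{-c}$.

**The leading term.** Set

$$
\bar J_j=p+(1-\gamma)^j(1-p),\qquad \bar u_j=(1-\gamma)^j(\Phi_j)_\#(p-1),\qquad r_j=u_j-\bar u_j,
$$

and

$$
a_j=(1-\gamma)^j\,\frac{p-1}{\bar J_j}\circ\Phi_j^{-1}.
$$

Since $\bar J_j\ge1/R$, there is a constant $C_R$, independent of $A$, such that

$$
\|a_j\|_\infty\le C_Re^{-t_j},\qquad [a_j]_\beta\le C_Re^{-t_j}\Lambda_j^\beta. \tag{12}
$$

We have $(\Phi_j)_\#\bar J_j=1+r_j+w_j$, and therefore

$$
\bar u_j=a_j(1+r_j+w_j). \tag{13}
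$$

It follows that $\|(1-M)\bar u_j\|_\infty\lesssim e^{-t_j}(h^\beta+\|r_j\|_\infty+\|w_j\|_\infty)$.

The remainder solves

$$
r_{i+1}=P_i\big(Sr_i+\gamma(1-M)\bar u_i-Q_i\big),\qquad r_0=0,
$$

with $\|Q_i\|_\infty\lesssim\gamma^2\varepsilon_i^2$. By (11),

$$
\|r_j\|_\infty\lesssim(1+t_j)^d\Big(n^{-c}+\gamma+\gamma\sum_{i<j}e^{-t_i}\|r_i\|_\infty\Big).
$$

Apply Grönwall's inequality to $\|r_j\|_\infty/(1+t_j)^d$. The choice of $\gamma$ gives

$$
\|r_j\|_\infty+\|w_j\|_\infty\lesssim L^{-2d-4}. \tag{14}
$$

With (12) and (13), this proves the claimed bounds on $u_j$ and $w_j$.

**Completion of the induction.** By (13),

$$
g_j=Ma_j+g_j',\qquad g_j'=M\big((1+a_j)(r_j+w_j)\big)+M\zeta_j.
$$

Lemma 3 and (14) imply $h^i\|\nabla^ig_j'\|_\infty\lesssim L^{-2d-4}$ for $i\le d+1$.

Apply (6) to $Ma_j$ with $(\rho,\theta)=(1/\Lambda_j,\beta)$, and to $g_j'$ with $(\rho,\theta)=(h,1)$. The second contribution is $\lesssim L^{-2d-3}$. Thus, for large $n$,

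$$
\|\nabla v_j\|_\infty\le C_0e^{-t_j}(1+\log\Lambda_j)+L^{-2d-2}, \tag{15}
$$

where $C_0$ does **not** depend on $A$.

The same inequality holds at all earlier steps. Hence $y_i=1+\log\Lambda_i$ satisfies

$$
y_{i+1}\le(1+2C_0\gamma e^{-t_i})y_i+2\gamma L^{-2d-2}.
$$

Since $\gamma\sum_ie^{-t_i}\le2$, we get $y_j\le2e^{4C_0}$. With $A=2C_0e^{4C_0}$, inequality (15) closes the induction.

Finally, $\nabla^sk_h$ has integral zero for $s\ge1$, so $h^s\|\nabla^sMa_j\|_\infty\lesssim h^\beta$. For $2\le i\le d+1$, apply (6) to $\nabla^{i-1}g_j$ with $(\rho,\theta)=(h,1)$. This gives $h^{i-1}\|\nabla^iv_j\|_\infty\lesssim L^{-2d-3}$, which is at most $\varepsilon_j$ for large $n$. ∎

Lemma 4 shows that each $\gamma v_j$ is $\frac12$-Lipschitz. Since $p/\hat p-1=f_K\circ\Phi_K$, it also proves the uniform bound in Theorem 1.

### B.4 The noise term

Put $Z_\kappa=\|\zeta_0\|_{*,\kappa}$. Lemmas 2(ii) and 4 give $\|\zeta_j\|_{*,\kappa}\lesssim Z_\kappa$.

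By (3), we have $w_j+\zeta_j=U_{j,0}\zeta_0$, whereas $S^j\zeta_j=\tilde U_{j,0}\zeta_0$. The multiplier of $S$ lies in $[0,1]$. So its powers are contractions on $H^{-\kappa}$ and are uniformly bounded in $\|\cdot\|_{*,\kappa}$. In particular, the operators $U_{j,i}$ are uniformly bounded on $H^{-\kappa}$.

Equations (9) and (10), with Lemma 2(ii), now give

$$
\|w_j+\zeta_j-S^j\zeta_j\|_{H^{-\kappa}}\lesssim\gamma\sum_{l<j}t_{l+1}\varepsilon_lZ_\kappa\lesssim Z_\kappa. \tag{16}
$$

By (5) and the choice of $h$, the multiplier of $1-S^j$ is at most

$$
\min\{1,Tm(h\xi)\}\le\min\{1,14L^{1-b|\xi|/3}\}\lesssim(1+b^2|\xi|^2)^{-d/2}.
$$

Together with (7) and (16), this proves

$$
\|w_j\|_{H^{-\kappa}}\lesssim Z_\kappa. \tag{17}
$$

We also have $g_j=Mu_j+M(w_j+\zeta_j)$, and $m(h\xi)$ decays exponentially in $b|\xi|$. So (16) implies

$$
\|g_j\|_{H^{-\kappa}}\lesssim\|u_j\|_{H^{-\kappa}}+Z_\kappa,\qquad \|g_j\|_{(\alpha)}\lesssim\|u_j\|_{(\alpha)}+b^{-\alpha}Z_0. \tag{18}
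$$

### B.5 The bias term

We first show that $u_j$ keeps its smoothness, and then that its low frequencies decay.

**Lemma 5.** *Let $G$ be as in Lemma 2(i), let $f$ be smooth, and put $Q=\det\nabla G-1-\gamma\operatorname{div}v$. Then*

$$
\|G_\#f\|_{(\alpha)}\le(1+C\gamma\varepsilon)\|f\|_{(\alpha)}+C\gamma\|f\|_\infty\|\nabla v\|_{(\alpha)},\qquad \|Q\|_{(\alpha)}\lesssim\gamma^2\varepsilon\|\nabla v\|_{(\alpha)}.
$$

*Proof.* For $0\le\tau\le\gamma$, let $F=(\mathrm{id}+\tau v)_\#f$ and $V=v\circ(\mathrm{id}+\tau v)^{-1}$. Then

$$
\partial_\tau F+\operatorname{div}(FV)=0,\qquad \partial_\tau V+V\cdot\nabla V=0,
$$

with $\|\nabla V\|_\infty\le2\varepsilon$ and $\|F\|_\infty\lesssim\|f\|_\infty$.

Fix $N$. Write $V=V^{\rm lo}+V^{\rm hi}$, using a smooth frequency cutoff that equals one below $N/8$ and vanishes above $N/4$. Then

$$
\|\nabla V^{\rm lo}\|_\infty\lesssim\varepsilon,\qquad \|V^{\rm hi}\|_2\lesssim N^{-\alpha-1}\|\nabla V\|_{(\alpha)}.
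$$

The commutator $[\Pi_N,V^{\rm lo}]\varphi$ depends only on the frequencies of $\varphi$ between $N/4$ and $3N$, and its own frequencies are at most $3N$. The kernel of $\Pi_N$ has first absolute moment $\lesssim1/N$. Therefore

$$
\|[\Pi_N,V^{\rm lo}]\varphi\|_2\lesssim\varepsilon N^{-\alpha-1}\|\varphi\|_{(\alpha)}.
$$

The localized equations are

$$
\begin{aligned}
\partial_\tau\Pi_NF+\operatorname{div}(V^{\rm lo}\Pi_NF)&=-\operatorname{div}[\Pi_N,V^{\rm lo}]F-\Pi_N\operatorname{div}(FV^{\rm hi}),\\
\partial_\tau\Pi_NV+V^{\rm lo}\cdot\nabla\Pi_NV&=-[\Pi_N,V^{\rm lo}]\cdot\nabla V-\Pi_N(V^{\rm hi}\cdot\nabla V).
\end{aligned}
$$

Their $L^2$ energy estimates give

$$
\begin{aligned}
N^\alpha\partial_\tau\|\Pi_NF\|_2&\lesssim\varepsilon\|F\|_{(\alpha)}+\|f\|_\infty\|\nabla V\|_{(\alpha)},\\
N^{\alpha+1}\partial_\tau\|\Pi_NV\|_2&\lesssim\varepsilon\|\nabla V\|_{(\alpha)}.
\end{aligned}
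$$

Integrate in $\tau$, take the supremum over $N$, and apply Grönwall's inequality. The second estimate gives $\|\nabla V\|_{(\alpha)}\lesssim\|\nabla v\|_{(\alpha)}$. The first then gives the bound on $G_\#f$.

Since $\Pi_N(\varphi^{\rm lo}\psi^{\rm lo})=0$, we also have

$$
\|\varphi\psi\|_{(\alpha)}\lesssim\|\varphi\|_\infty\|\psi\|_{(\alpha)}+\|\psi\|_\infty\|\varphi\|_{(\alpha)}.
$$

Applying this to the monomials of $Q$ finishes the proof. ∎

**Smoothness.** Because $v_j$ is a gradient, $\|\nabla v_j\|_{(\alpha)}\lesssim\|g_j\|_{(\alpha)}$. Lemma 4 gives $\|Su_j-Q_j\|_\infty\lesssim\varepsilon_j$. So (3), Lemma 5 and (18) yield

$$
\|u_{j+1}\|_{(\alpha)}\le\|u_j\|_{(\alpha)}+C\gamma\varepsilon_j\big(\|u_j\|_{(\alpha)}+b^{-\alpha}Z_0\big).
$$

By (8),

$$
\max_{j\le K}\|u_j\|_{(\alpha)}\lesssim Y:=1+b^{-\alpha}Z_0. \tag{19}
$$

**Decay.** We claim that

$$
\|Q_j\|_{H^{-\kappa}}\lesssim\gamma^2\varepsilon_j\|g_j\|_{H^{-\kappa}}. \tag{20}
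$$

For $\kappa=0$, this follows from $\|\nabla v_j\|_2=\|g_j\|_2$. For $\kappa=1$, use $\|v_j\|_2=\|g_j\|_{H^{-1}}$ and Piola's identity, which gives

$$
Q_j=\operatorname{div}\int_0^\gamma\big(\operatorname{adj}(I+\tau\nabla v_j)-I\big)v_j\,d\tau.
$$

Let $B_j=\|u_j\|_{H^{-\kappa}}^2$. Equations (3), (18) and (20), with Lemma 2(i), imply

$$
B_{j+1}\le\|Su_j\|_{H^{-\kappa}}^2+C\gamma\varepsilon_j(B_j+Z_\kappa^2).
$$

Fix any real $N\ge1$ and put $\lambda=e^{-hN}$. For $|\xi|\le N$, (5) gives $(1-\gamma m(h\xi))^2\le1-\gamma\lambda$. By (19), the higher frequencies contribute at most $CN^{-2(\alpha+\kappa)}Y^2$ to $B_j$. Hence

$$
B_{j+1}\le(1-\gamma\lambda)(1+C\gamma\varepsilon_j)B_j+C\gamma\lambda N^{-2(\alpha+\kappa)}Y^2+C\gamma\varepsilon_jZ_\kappa^2.
$$

Iterating, we obtain for $i\le j$ that

$$
B_j\lesssim e^{-\lambda(t_j-t_i)}B_i+N^{-2(\alpha+\kappa)}Y^2+Z_\kappa^2. \tag{21}
$$

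On the first half of the steps, take $N=1/h$, so that $\lambda=1/e$. Since $e^{-3L/e}\le1/n\le b^{2(\alpha+1)}$,

$$
B_{\lfloor K/2\rfloor}\lesssim h^{2(\alpha+\kappa)}Y^2+Z_\kappa^2.
$$

On the second half, take $N=1/b$, so that $\lambda=L^{-1/2}$. Since $e^{-3\sqrt L}(h/b)^{2(\alpha+1)}\lesssim1$,

$$
\|u_K\|_{H^{-\kappa}}\lesssim b^{\alpha+\kappa}Y+Z_\kappa. \tag{22}
$$

### B.6 Completion of the upper bounds

The operator $(\Phi_K^{-1})_\#$ is bounded on $H^{-\kappa}$, by Lemma 2(i) and (8). Thus (17) and (22) give, on $\mathcal E$,

$$
\|\hat p-p\|_{H^{-\kappa}}\lesssim b^{\alpha+\kappa}+b^\kappa Z_0+Z_\kappa.
$$

Independence of the data gives $\mathbb E|\hat\zeta_0(\xi)|^2\le1/n$. By (7) and $nb^{2\alpha+d}=1$,

$$
\mathbb EZ_0^2\lesssim b^{2\alpha},\qquad
\mathbb EZ_1^2\lesssim\begin{cases}b^{2\alpha+2},&d\ge3,\\ n^{-1}\log n,&d=2.\end{cases}
$$

The case $\kappa=0$ is the $L^2$ bound.

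For the Wasserstein bound, interpolate linearly between $p$ and $\hat p$. Every density on this path is at least $1/(2R)$, and the path has flux $\nabla\Delta^{-1}(p-\hat p)$. The Benamou–Brenier formula gives $\mathcal W_2^2(\hat p,p)\le2R\|\hat p-p\|_{H^{-1}}^2$, as required.

### B.7 The lower bounds

These follow from the standard construction [8, 9]. Choose a nonzero smooth function $\psi$ with compact support and integral zero. Place $q\asymp b^{-d}$ disjoint rescaled copies of it on the torus. For $\sigma\in\{\pm1\}^q$, let

$$
p_\sigma=1+c\,b^\alpha\sum_{i=1}^q\sigma_i\psi\big((\cdot-z_i)/b\big).
$$

For small $c$, these densities belong to $\mathcal P$. Changing one sign gives an $n$-sample Kullback–Leibler divergence $\lesssim c^2nb^{2\alpha+d}=c^2$.

If $\sigma$ and $\sigma'$ differ in $s$ coordinates, then

$$
\mathrm{TV}(p_\sigma,p_{\sigma'})\gtrsim sb^{\alpha+d},\qquad \mathcal W_1(p_\sigma,p_{\sigma'})\gtrsim sb^{\alpha+d+1}.
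$$

For the second bound, test against the Lipschitz function $b\sum_i(\sigma_i-\sigma_i')\psi((\cdot-z_i)/b)$. Assouad's lemma [9, Theorem 2.12] gives risks $\gtrsim b^\alpha$ and $\gtrsim b^{\alpha+1}$. Since $\mathcal W_2\ge\mathcal W_1$, Theorem 1 follows. ∎

## C Proof of Theorem 2

The particle energy is nonincreasing, while $W_0$ is bounded below and tends to infinity at zero. The particles therefore stay separated on $[0,T]$.

Near particle $i$, the velocity of another point $y$ relative to that particle is

$$
\frac1nE_0\big(y-x_i(t)\big)+O(1).
$$

This points outward, so a forward trajectory that starts away from the data never meets a particle.

Away from the particles, $\operatorname{div}v_t=-1$. Hence $\Phi_T$ is injective on the complement of the data and has Jacobian $e^{-T}$ there. For a Borel set $A$ containing no data point,

$$
\hat p(A)=\varrho(\Phi_T(A))\le e^{-T}|A|,
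$$

with equality on the torus. This proves the Euclidean claim.

It remains to find the atoms on the torus. Let $D$ be a small ball around $X_i$ whose closure contains no other data point. Under the flow, its boundary stays a positive distance from the particles. It encloses a region $D_t$ that contains $x_i(t)$ and no other particle. A backward trajectory ends in $D$ exactly when it starts in $D_T$.

Since $\operatorname{div}v_t=\mu_t-1$, the divergence theorem gives

$$
\frac{d}{dt}|D_t|=\frac1n-|D_t|.
$$

Thus $\hat p(D)=(1-e^{-T})/n+e^{-T}|D|$. Shrinking $D$ to $X_i$ completes the proof. ∎

## D Proof of Theorem 3

The proof of Lemma 3 applies in $\mathbb R^d$ with $\alpha=\beta$, because only polynomially many cubes meet the support of $p$. We work on its event. Let $\sigma_t=(\Phi_t)_\#p$ and $\zeta_t=\mu_t-\sigma_t$. Since $\Phi_T$ is a bijection,

$$
\mathrm{TV}(\hat p,p)=\mathrm{TV}(\varrho,\sigma_T).
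$$

### D.1 An upper bound on the transported density

Define

$$
\bar J_t=e^{-t}+(1-e^{-t})p,\qquad a_t=\frac{p}{\bar J_t}\circ\Phi_t^{-1},\qquad q_t=(\Phi_t)_\#\bar J_t-1,
$$

and $\Lambda_t=\exp\int_0^t\|\nabla v_s\|_\infty\,ds$. Then $\sigma_t=a_t(1+q_t)$, and

$$
0\le a_t\le1+Re^{-t},\qquad [a_t]_\beta\lesssim e^t\Lambda_t^\beta.
$$

Along each trajectory,

$$
\frac{d}{dt}\log(1+q_t)=a_t-M\mu_t=(1-M)a_t-M(a_tq_t)-M\zeta_t.
$$

Consider the maximal initial subinterval of $[0,T]$ on which $\|q_t\|_\infty\le\frac12$ and $\log\Lambda_t\le(\log n)^{2/3}$. There, every fixed power of $e^t$ or $\Lambda_t$ is $n^{o(1)}$. Lemma 3 and Grönwall's inequality give, for some $c'>0$,

$$
\|q_t\|_\infty+\|M\zeta_t\|_\infty+h\|\nabla M\zeta_t\|_\infty\le n^{-c'}.
$$

Since $E_h=E_0*k_h$, we have $\nabla v_t=-I/d+\nabla E_0*M\mu_t$. Apply the Euclidean version of (6) to $Ma_t$ with $\rho=e^{-t/\beta}/\Lambda_t$, and to $M(a_tq_t)+M\zeta_t$ with $\rho=h$. Both functions have bounded $L^1$ norm. We obtain

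$$
\|\nabla v_t\|_\infty\lesssim1+t+\log\Lambda_t.
$$

Thus $\log\Lambda_t\lesssim e^{CT}\le(\log n)^{1/2}$, provided the constant $c$ in the theorem is small enough. Neither defining bound of the subinterval can be reached, so it is all of $[0,T]$. In particular,

$$
\sigma_t\le1+Ce^{-t}. \tag{23}
$$

### D.2 Convergence to the ball

The sample mean $\bar x$ is conserved. Put

$$
H(t)=\int|x-\bar x|^2\,d\sigma_t,\qquad H_*=\int|x-\bar x|^2\,d\varrho.
$$

Symmetrizing the interaction gives

$$
H'=-\frac2dH+\iint(x-y)\cdot E_h(x-y)\,d\sigma_t\,d\sigma_t+2\int(x-\bar x)\cdot(E_h*\zeta_t)\,d\sigma_t.
$$

The integrand of the double integral is at most $|x-y|^{2-d}/(d\omega_d)$. Among probability densities with a given upper bound, the integral of this kernel is largest for a uniform density on a ball, by the Riesz rearrangement inequality and the bathtub principle. For $\varrho$, it equals $2H_*/d$, because $E_0*\varrho=(x-\bar x)/d$ on the reference ball. By (23) and scaling, the double integral is therefore at most $2H_*/d+Ce^{-t}$.

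For the last term, splitting the kernel $E_0$ at an optimized radius gives

$$
\|E_h*\zeta_t\|_\infty\lesssim\|M\zeta_t\|_\infty^{1-1/d}\|M\zeta_t\|_1^{1/d}\lesssim n^{-c'/2}.
$$

It follows that

$$
H'\le-\frac2d(H-H_*)+Ce^{-t}+Cn^{-c'/2}(1+H).
$$

Since $H(0)\le4R^2$, we conclude that $H(T)-H_*\lesssim e^{-T/d}$.

Let $r_0$ be the radius of the reference ball, and put $\psi(x)=|x-\bar x|^2-r_0^2$. Outside the ball, $\psi(\sigma_T-\varrho)$ is nonnegative. Inside it, (23) bounds the negative part. Therefore

$$
\int|\psi|\,|\sigma_T-\varrho|\le H(T)-H_*+Ce^{-T}\lesssim e^{-T/d}.
$$

For $0<s\le1$, the set $\{|\psi|\le s\}$ has volume $\lesssim s$. Hence

$$
\|\sigma_T-\varrho\|_1\lesssim s+e^{-T/d}/s.
$$

Taking $s=e^{-T/(2d)}$ proves Theorem 3. ∎
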